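# THE PAIRWISE SIGNAL AND THE EXACT LIMITS OF LEARNING ON PLANTED MODEL RB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Planted Model RB separates a global label, satisfiability, from the local evidence available for predicting it. Earlier work measured that evidence by a pairwise signal $\Lambda_2$, but left open whether $\Lambda_2$ constrains any actual learner. We prove that it determines the optimal performance of two broad classes of learners. Under the partite planted clique hypothesis, polynomial-time learners gain nothing over the low-degree likelihood ratio, at every fixed density and every domain exponent $1/k<\alpha<1$. With no hypothesis, the same holds for multi-pass learners whose memory times number of passes is a polylogarithmic factor below the instance size. In both classes the optimal AUC is $\Phi(\sqrt{\Lambda_2/2})$, including the leading constant of its excess over $1/2$. For message-passing networks on binary instances with domain size $q$, this gives a capacity threshold at $q$, up to logarithms. Below it, one aggregation layer on the anonymous graph is asymptotically optimal, and more depth, node identifiers or global readouts cannot improve on it. Above it, the global label can be read off.

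## 1 INTRODUCTION

A graph learner can fail on a global label because its encoding discards information, because its architecture is weak, or because no feasible computation would succeed. Expressivity theory cannot separate these explanations on random inputs, since color refinement typically distinguishes such inputs from one another. Separating them requires the best performance attainable with limited resources.

Planted Model RB is a natural setting for this question. It has an exact satisfiability threshold (Xu & Li, 2000), and its forced-satisfiable version is a standard source of hard benchmarks (Xu et al., 2007). Anonymous (2027) computed the signal $\Lambda_2$ carried by overlapping constraint pairs and showed that logarithmic-degree polynomials are uninformative when it vanishes. In their experiments a pair score followed the curve $\Phi(\sqrt{\Lambda_2/2})$, while graph neural networks (GNNs) fell below it. They note that this curve is not a proved bound on classifiers, and that passing to efficient algorithms requires the low-degree conjecture. General forms of that conjecture are false (Buhai et al., 2025; Mao, 2026).

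Three questions therefore remain: (i) whether any *efficient* learner can beat the pair score; (ii) how much *capacity* is needed to beat it when computation is free; and (iii) whether the anonymous graph *encoding* loses part of the usable signal.

We answer all three asymptotically at fixed density. For time, we fold a sparse instance onto a much smaller planted clique instance. The folding fits when $\alpha>1/k$, which is also the condition in the classical threshold theorem. For memory, we hide the planted assignment in short random lists of values. On a typical choice of lists, everything the learner remembers is captured by a polynomial whose degree is too low to reach the global witness. Our contributions are the following.

- We give, to our knowledge, the first reduction from an established average-case hypothesis to planted Model RB.
- We prove an unconditional multi-pass memory lower bound that is within logarithmic factors of the whole instance size.
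- We determine the optimal AUC in both settings, attain it with one GNN layer, and locate the capacity at which message passing becomes global.

## 2 Problem Setup and Preliminaries

### 2.1 Null and planted distributions

There are $n$ variables with domain $[q]$ and $m$ constraints of fixed arity $k\ge2$. The scopes $S=(S_a)_{a\le m}$ are independent uniform $k$-subsets of $[n]$. Each table $R_a\subseteq[q]^k$ allows exactly $s$ tuples. Put $N=q^k$, $\rho=s/N$ and $\omega=(1-\rho)/\rho$.

Under $\mathbb P_0$ the tables are independent and uniform. Under $\mathbb P_1$ a hidden assignment $\sigma$ is drawn uniformly, and each table is conditioned to contain $\sigma_{S_a}$.

**Assumption 1 (Scaling).** For fixed $\varepsilon,r>0$ and $p\in(0,1)$, we have $n^\varepsilon\le q\le n^{1-\varepsilon}$, $1-\rho\to p$ and $m\sim rn\log n$.

This assumption is in force throughout, except that Theorem 3.1 allows more general $m$. When $q\sim n^\alpha$, write $r_{\rm cr}=\alpha/[-\log(1-p)]$. For $r>r_{\rm cr}$, the first moment shows that null instances are unsatisfiable with probability tending to one.

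### 2.2 Likelihood ratio and pair statistic

Let $g_z(R)=\mathbf 1\{z\in R\}/\rho-1$, and let $g_{F,\sigma}=\prod_{a\in F}g_{\sigma_{S_a}}(R_a)$ for $F\subseteq[m]$. Norms are taken under the null law. We use the following facts from Anonymous (2027, Section 3 and Lemmas C.4–C.5). The likelihood ratio and its degree-$D$ projection are

$$L=\mathbb E_\sigma\sum_F g_{F,\sigma},\qquad L_{\le D}=\mathbb E_\sigma\sum_{|F|\le D}g_{F,\sigma}.$$

Moreover,

$$\mathbb E_0[g_zg_{z'}]=\omega\frac{N\mathbf 1\{z=z'\}-1}{N-1},\qquad \Lambda_2:=\|L_{\le2}-1\|_2^2\sim\frac{k^2\omega^2m^2}{2nq^{2k-1}}.\tag{1}$$

For $v\in S_a$, let $M_{a,v}(x)$ be the average of $g_z(R_a)$ over the tuples $z$ that give $v$ the value $x$. The *pair statistic* and its normalization are

$$T=\frac1q\sum_{a<b}\ \sum_{v\in S_a\cap S_b}\langle M_{a,v},M_{b,v}\rangle,\qquad W=T/\sqrt{\Lambda_2}.$$

The AUC of a score is the probability that it ranks a planted instance above an independent null instance, with ties counted as one half.

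### 2.3 Learners and the hardness hypothesis

A *polynomial-time learner* is a family of randomized circuits of polynomial size. Its weights may come from any training procedure.

**Definition 2.1 (Streaming learner).** A streaming learner has free access to the scopes, to random coins, and to every table whose scope is repeated. It reads $R_1,\dots,R_m$ in order $P$ times and retains at most $B$ bits after each table. Its updates and output are arbitrary functions of what is available to it. Its *cost* is $PB$.

For the hypothesis, take $K$ parts of $u$ vertices each. Every $k$-set meeting $k$ different parts is a hyperedge independently with probability $\gamma$. In the planted version, one uniform vertex is chosen from each part and all hyperedges among the chosen vertices are added.

**Hypothesis 2.2 (Partite planted clique).** For all fixed $\gamma\in(0,1)$ and $\zeta>0$, no polynomial-size circuit family distinguishes the two versions with advantage $1/2$ for infinitely many pairs $(K,u)$ with $K\le u^{1-\zeta}$.

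This is the partite graph ($k=2$) or hypergraph ($k\ge3$) conjecture of Brennan & Bresler (2020). We take it against circuits and, following Hajek et al. (2015), at every constant density.

## 3 Exact Limits Under Bounded Resources

Appendix B contains all proofs.

### 3.1 Polynomial time

**Theorem 3.1 (Time reduces to degree).** Assume Hypothesis 2.2, and let $m\le n^{-\varepsilon}\min\{q^k,nq\}$. For every $c\ge1$ there is a constant $D\ge2$ such that every polynomial-time learner with output $f\in[0,1]$ satisfies, for all large $n$,

$$\bigl|\mathbb E_1f-\mathbb E_0[fL_{\le D}]\bigr|\le n^{-c}.$$

The condition covers every fixed $r$ when $q\sim n^\alpha$ and $1/k<\alpha<1$. For $k=2$ it extends almost to $m=q^2$, whereas $\Lambda_2$ reaches one at $m\asymp q^2\sqrt{n/q}$.

### 3.2 Bounded memory

Set $D_*=\lfloor n^2/(16k\omega m)\rfloor=\Theta(n/\log n)$.

**Theorem 3.2 (Memory reduces to degree).** For all large $n$, every streaming learner with cost at most $nq^k/\log^{18}n$ and output $f\in[0,1]$ satisfies

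$$\bigl|\mathbb E_1f-\mathbb E_0[fL_{\le D_*}]\bigr|\le \exp(-n/\log^7n).$$

No hardness hypothesis is used. The tables occupy $O(nq^k\log n)$ bits, and a learner that stores them can decide satisfiability. The cost bound is therefore optimal up to logarithms.

### 3.3 The optimal AUC

**Theorem 3.3 (The Gaussian curve is the limit).** Suppose $\Lambda_2=O(1)$. Let the score $\psi$ be computed either

- (a) by a streaming learner of cost at most $nq^k/\log^{18}n$, or
- (b) by a polynomial-time learner, assuming Hypothesis 2.2 and $q\ge n^{1/k+\varepsilon}$.

Then

$$\mathrm{AUC}(\psi)-\tfrac12\le(1+o(1))\Bigl(\Phi\bigl(\sqrt{\Lambda_2/2}\bigr)-\tfrac12\Bigr).\tag{2}$$

Equality holds if, in addition, $\psi-W\to0$ in $\mathbb P_0$-probability. In particular, it holds for the pair statistic.

For $\alpha>1/k$ we have $\Lambda_2\to0$, so the optimal excess AUC is asymptotic to $\sqrt{\Lambda_2/(4\pi)}$. For $q\asymp(n\log^2n)^{1/(2k-1)}$, the signal $\Lambda_2$ can converge to any positive constant, and part (a) gives the entire curve.

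## 4 Consequences for Graph Learners

Let $k=2$. The microstructure graph has a node $(v,x)$ for each variable and value. Two nodes are adjacent if they belong to the same variable or form a forbidden pair.

A *message-passing network* on this graph has $h$ layers. Its states and messages are vectors of $w$ integers with $b\ge\log n$ bits each. In each layer, node $i$ sums a message from each neighbor $j$ and updates its state. The message may be any function of $i$, $j$ and all current states, and the update may also use all current states. Initial states are arbitrary functions of the scopes and random coins, and the output is any function of the final states. This includes node identifiers, virtual nodes and global attention. The *capacity* is $hwb$.

### 4.1 The capacity threshold

**Corollary 4.1 (Local below $q$, global above $q$).** If $\Lambda_2=O(1)$, every network of capacity at most $q/\log^{19}n$ satisfies (2). If $q\sim n^\alpha$ and $r>r_{\rm cr}$, some network of capacity $O(q\log^3n)$ has AUC tending to one.

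The second network uses exhaustive search in its readout. For $\alpha>1/2$, Theorem 3.3(b) shows that super-polynomial computation is unavoidable under Hypothesis 2.2.

### 4.2 One anonymous layer is optimal

**Proposition 4.2 (Degrees suffice).** If $\Lambda_2=O(1)$, there is an explicit function $\chi_n$ such that the score $\sum_i\chi_n(\deg i)$ attains equality in (2).

Anonymization and deduplication thus lose none of the usable signal asymptotically. Under the hypotheses of Theorem 3.3(b), no fixed-order Weisfeiler–Leman architecture, subgraph GNN or efficient re-encoding improves on this single layer.

### 4.3 Searching for the witness

**Corollary 4.3 (Hardness of search).** Let $q\sim n^\alpha$ and fix $\beta$ with $r_{\rm cr}/r<\beta\le1$. A planted graph has an independent set of size $n$. Nevertheless, a network of capacity at most $q/\log^{19}n$ outputs one of size at least $\beta n$ with probability at most $2\exp(-n/\log^7n)$. If $\alpha>1/2$ and Hypothesis 2.2 holds, the success probability of any polynomial-time learner decays faster than every power of $n$.

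## 5 Conclusion

At fixed density, $\Lambda_2$ determines the optimal AUC on planted Model RB. In the classical range, improving on it requires both super-polynomial time, under Hypothesis 2.2, and a streaming cost close to the instance size. The extraction gap observed by Anonymous (2027) is therefore not an asymptotic limitation of the encoding or of message passing.

The results are asymptotic, and their logarithmic factors make them uninformative at $n\le60$. They also leave open the densities $q^2\lesssim m\lesssim q^2\sqrt{n/q}$ for $k=2$ and $\alpha>1/2$, where $r$ grows polynomially.

## REFERENCES

Anonymous. Instance indistinguishability and the limits of graph learning: A local-global perspective. Submitted to *ICLR*, 2027.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

M. Brennan, G. Bresler, and W. Huleihel. Universality of computational lower bounds for submatrix detection. In *COLT*, 2019.

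R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. In *FOCS*, 2025.

L. Chen and O. Grossman. Broadcast congested clique: Planted cliques and pseudorandom generators. In *PODC*, 2019.

P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 57, 1981.

Y. Fei, D. Minzer, and S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400, 2026.

S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.

B. Hajek, Y. Wu, and J. Xu. Computational lower bounds for community detection on random graphs. In *COLT*, 2015.

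S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. In *STOC*, 2024.

J. Hopcroft and M. Krishnamoorthy. On the harmonious coloring of graphs. *SIAM J. Algebraic Discrete Methods*, 4, 1983.

M. Kapralov and D. Krachun. An optimal space lower bound for approximating MAX-CUT. In *STOC*, 2019.

A. Loukas. What graph neural networks cannot learn: Depth vs width. In *ICLR*, 2020.

M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inf. Theory*, 56, 2010.

S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

A. Moitra and A. S. Wein. Precise error rates for computationally efficient testing. *Annals of Statistics*, 2025.

A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990, 2025.

A. Nagda and A. S. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.

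R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Peltonen and R. Wattenhofer. On the expressive power of GNNs for Boolean satisfiability. arXiv:2602.08745, 2026.

C. Rashtchian, D. P. Woodruff, P. Ye, and H. Zhu. Average-case communication complexity of statistical problems. In *COLT*, 2021.

N. Ross. Fundamentals of Stein's method. *Probability Surveys*, 8, 2011.

K. Xu and W. Li. Exact phase transitions in random constraint satisfaction problems. *JAIR*, 12, 2000.

K. Xu and W. Li. Many hard examples in exact phase transitions. *Theoretical Computer Science*, 355, 2006.

K. Xu, F. Boussemart, F. Hemery, and C. Lecoutre. Random constraint satisfaction: Easy generation of hard (satisfiable) instances. *Artificial Intelligence*, 171, 2007.

# Appendix

## A STANDARD INEQUALITIES

**(A1) Gaussian hypercontractivity** (O'Donnell, 2014). If $\phi$ has orthonormal Hermite coefficients $\hat\phi(\nu)$ and $0\le\eta\le1$, then $\sum_\nu\eta^{|\nu|}\hat\phi(\nu)^2\le\|\phi\|_{1+\eta}^2$.

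**(A2) Fourth moments** (O'Donnell, 2014). A degree-$D$ polynomial $f$ in independent Gaussian or Bernoulli$(\theta)$ variables satisfies $\|f\|_4\le C_{D,\theta}\|f\|_2$.

**(A3) Shearer's inequality** (Madiman & Tetali, 2010). Let $\mu$ be a product measure, and let a random set $I$ contain each coordinate with probability at most $\eta$. Then $\mathbb E_I\,\mathrm{KL}(\nu_I\|\mu_I)\le\eta\,\mathrm{KL}(\nu\|\mu)$ for every $\nu$.

**(A4) Local dependence** (Ross, 2011, Theorem 3.6). Suppose centered variables $X_i$ have dependency neighborhoods of size at most $\Delta$, and their sum has variance $V$. The standardized sum is within Wasserstein distance
$$O\Bigl(\Delta^2V^{-3/2}\sum\mathbb E|X_i|^3+\Delta^{3/2}V^{-1}\bigl(\textstyle\sum\mathbb EX_i^4\bigr)^{1/2}\Bigr)$$
of $\mathcal N(0,1)$.

**(A5) Random transpositions** (Diaconis & Shahshahani, 1981). Let $R$ be a uniform $s$-subset of $[N]$, and obtain $R'$ by swapping two independent uniform positions. Then $\operatorname{Var}f(R)\le\frac N4\mathbb E(f(R)-f(R'))^2$.

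**(A6) Chernoff bound.** A binomial variable $H$ satisfies $\Pr(H\ge i)\le2^{-i}$ whenever $i\ge6\,\mathbb EH$.

## B TECHNICAL PROOFS AND DERIVATIONS

### B.1 Folding a sparse instance onto a clique instance

Fix a rational $\theta\in(0,1-p)$. For scopes $S$ and domain $[u]$, let $\mathbb Q_u^S$ be the law under which all table entries are independent Bernoulli$(\theta)$ bits, where a one means allowed. Let $\mathbb B_u^S$ additionally set the entries $(a,\sigma_{S_a})$ to one, for a uniform $\sigma\in[u]^n$. We omit the superscript when $S$ is random.

Under the assumptions of Theorem 3.1, put

$$\zeta=\frac{\varepsilon}{10k},\qquad q_2=\lfloor qn^{-\zeta}\rfloor,\qquad q_1=\lfloor qn^{-2\zeta}\rfloor,\qquad K_0=\lfloor qn^{-3\zeta}\rfloor.$$

For large $n$, both $m/K_0^k$ and $m/(nK_0)$ are at most $n^{-\varepsilon/2}$. The *residue* of a variable $v$ is $v\bmod K_0$. Call $S$ *$t$-regular* if

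- no multiset of residues is shared by more than $t$ constraints, and
- no variable lies in more than $t$ scopes that contain a repeated residue.

By a union bound, these conditions fail with probability at most $m\,O(m/K_0^k)^t+n\,O(m/(nK_0))^{t+1}$. Given $c$, a large enough constant $t$ makes this at most $n^{-3c}$.

**Lemma B.1 (Folding).** Let $S$ be $t$-regular, $K=ktK_0$ and $\gamma=\theta^t$. An efficient randomized map sends the null and planted laws of Hypothesis 2.2 to $\mathbb Q_u^S$ and $\mathbb B_u^S$, respectively.

*Proof.* Greedily label the variables from $[kt]$ so that every scope with a repeated residue receives $k$ distinct labels. This is possible because each variable has at most $(k-1)t$ conflicts. The *color* of a variable is the pair formed by its residue and its label. Every scope has $k$ distinct colors, and each set of colors is used by at most $t$ constraints. Identify the colors with the $K$ parts.

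Replace each hyperedge indicator $y$ by $t$ bits, drawn from Bernoulli$(\theta)^{\otimes t}$ conditioned on their product being $y$. A Bernoulli$(\gamma)$ indicator yields $t$ independent Bernoulli$(\theta)$ bits, and a planted indicator yields $t$ ones. Each set of $k$ parts now carries $t$ tables. Give each constraint its own table from the parts that color its scope.

Finally, permute the values of each variable $v$ by an independent uniform permutation $\pi_v$. In the null case the output has law $\mathbb Q_u^S$. In the planted case, let $\sigma_v$ be the image under $\pi_v$ of the clique vertex in the part that colors $v$. Given the clique and the permutations, the entries $(a,\sigma_{S_a})$ equal one and all others are independent Bernoulli$(\theta)$. The independent permutations make $\sigma$ uniform on $[u]^n$, although many variables share a color. □

### B.2 Polynomial-time learners

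**Theorem B.2 (restatement of Theorem 3.1).** Under Hypothesis 2.2, if $m\le n^{-\varepsilon}\min\{q^k,nq\}$, then $|\mathbb E_1f-\mathbb E_0[fL_{\le D}]|\le n^{-c}$ eventually, for a constant $D=D(c,k,\varepsilon)$.

The amplification follows the scheme of Nagda & Raghavendra (2025), with the second-moment simplification of Nagda & Wein (2026).

*Proof.* Choose $t$ as above, and choose $D$ with $\zeta(D/t)^{1/k}\ge8c$. Suppose the bound fails for infinitely many $n$. We use two operations.

- *Padding* enlarges the domain. It embeds the values of each variable by an independent uniform injection and draws all new entries from Bernoulli$(\theta)$. It maps null to null and planted to planted.
- *Filling* adds uniformly chosen tuples to a table on $[q]^k$ until it has $s$ tuples. Since $\theta<1-p$, a table is already too large only with probability $e^{-\Omega(N)}$, and we then replace it arbitrarily.

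*Step 1: transfer to Bernoulli tables.* For an instance $Y$ with domain $[q_2]$, let $\varphi(Y)$ be the expected output of $f$ after padding to $[q]$ and filling. Given $S$, split $\varphi=\varphi_{\le D}+\varphi_{>D}$ by Fourier degree under $\mathbb Q_{q_2}^S$.

Let $\mathbb E_F$ denote expectation when $\sigma$ is planted only in the constraints of $F$. Expanding $g_{F,\sigma}$ gives

$$\mathbb E_0[fL_{\le D}]=\sum_{|F|\le D}\ \sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\,\mathbb E_{F'}f.$$

The same formula holds for $\varphi$ and the Bernoulli likelihood ratio $L'$, and there its left side equals $\mathbb E_{\mathbb B}\varphi_{\le D}$. Padding and filling send each partially planted Bernoulli law to the corresponding Model RB law, up to total variation $me^{-\Omega(N)}$. The sum has polynomially many terms, so $|\mathbb E_{\mathbb B}\varphi_{>D}|\ge n^{-c}/2$.

*Step 2: the planted side.* Let $H\sim\mathrm{Bin}(n,1/q_2)$ be the number of agreements between two assignments. Orthogonality gives

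$$\|L'_{\le2D}\|_2^2\le\sum_{j\le2D}(m/\theta)^j\,\mathbb E(H/n)^{kj}=\sum_{j\le 2D}O(m/q_2^k)^j=O(1).$$

By Cauchy–Schwarz and (A2),
$$\mathbb E_{\mathbb B}\varphi_{\le D}^2=\mathbb E_{\mathbb Q}[\varphi_{\le D}^2L'_{\le2D}]=O(1).$$
Hence $\mathbb E_{\mathbb B}\varphi_{>D}^2=O(1)$. By Paley–Zygmund, $|\varphi_{>D}|\ge n^{-c}/4$ with planted probability $\Omega(n^{-2c})$. Irregular scopes have probability at most $n^{-3c}$. We may therefore fix a $t$-regular $S$ for which the conditional probability of this event is at least $2n^{-3c}$.

*Step 3: the null side.* For fixed injections, averaging over the new entries retains exactly the Fourier coefficients supported inside their image. Each scope occurs at most $t$ times, so more than $D$ entries involve at least $(D/t)^{1/k}$ variable–value pairs. Any $j$ given pairs lie in the image with probability at most $(q_2/q)^j$. Jensen's inequality and Parseval's identity give

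$$\mathbb E_{\mathbb Q^S}\varphi_{>D}^2\le(q_2/q)^{(D/t)^{1/k}}\le n^{-8c}.$$

Hard-wire $S$ and approximations of the polynomially many coefficients of $\varphi_{\le D}$. By sampling, a circuit estimates $\varphi_{>D}(Y)$ within $n^{-c}/16$, except with probability $2^{-n}$. Let $\mathcal T$ accept when the estimate has absolute value at least $3n^{-c}/16$. It accepts with probability $\delta\ge n^{-3c}$ under $\mathbb B_{q_2}^S$. By Chebyshev's inequality, it accepts with probability at most $n^{-5c}$ under $\mathbb Q_{q_2}^S$.

*Step 4: amplification.* Given $Y'$ with domain $[q_1]$, run $\mathcal T$ on $\lceil n^{4c}\rceil$ independent paddings to $[q_2]$, and accept if any run accepts. The null acceptance probability is $O(n^{-c})$.

In the planted case, one padding can be generated in reverse. Draw $(Y,\sigma)$ from $\mathbb B_{q_2}^S$ and an independent uniform $\sigma'\in[q_1]^n$. Draw uniform injections sending $\sigma'$ to $\sigma$, and let $Y'$ be the pullback of $Y$. Let $\mathcal E$ be the event that $\mathcal T$ accepts $Y$.

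Given $\sigma$, the non-planted entries of $Y$ are independent, and each lies in the image with probability at most $q_1/q_2$. Conditioning on $\mathcal E$ costs at most $\log(1/\delta)$ in relative entropy and leaves $\sigma'$ uniform. The chain rule, (A3) and convexity give

$$\mathrm{KL}\bigl(\mathrm{Law}(Y'\mid\mathcal E)\,\big\|\,\mathbb B_{q_1}^S\bigr)\le(q_1/q_2)\log(1/\delta)=o(1).$$

The density of this conditional law is $\Pr(\mathcal E\mid Y')/\delta$. By Pinsker's inequality it exceeds $1/2$ with probability $1-o(1)$, so the repeated test accepts with probability $1-o(1)$.

Composing with Lemma B.1 for $u=q_1$ contradicts Hypothesis 2.2, because $K\le q_1^{1-\zeta/2}$. □

### B.3 Low-degree norms on lists

From here on $m\sim rn\log n$. Let $A=A_1\times\dots\times A_n$, where each *list* $A_v\subseteq[q]$ has size $\ell$. Define $L^A$ and $L^A_{\le D}$ as in Section 2.2, with $\sigma$ uniform on $A$. Writing $(i)_k$ for the falling factorial, put

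$$\gamma_i=\omega\,\frac{N(i)_k/(n)_k-1}{N-1},\qquad H\sim\mathrm{Bin}(n,1/\ell).$$

**Lemma B.3 (Norms up to degree $D_*$).** For $D\le D_*$,

$$\|L^A_{\le D}\|_2^2=\mathbb E\sum_{j\le D}\binom mj\gamma_H^j,\qquad \mathbb E\Bigl[\mathbf 1_{H>6n/\ell}\sum_{j\le D}\binom mj|\gamma_H|^j\Bigr]=O(e^{-n/\ell}).$$

Consequently, $\|L^A_{\le D}\|_2^2\le\exp(\omega m(6/\ell)^k)+O(1)$.

*Proof.* Terms with different sets $F$ are orthogonal. Two uniform assignments in $A$ agree on $H$ variables, and averaging the kernel (1) over one scope gives $\gamma_H$. Independence of the scopes proves the identity, as in Anonymous (2027) for $\ell=q$.

We have $|\gamma_i|\le\omega\max\{i/n,2/q\}^k$, which bounds the contribution of $H\le6n/\ell$ as claimed. For $i>6n/\ell$, set

$$x=\omega m(i/n)^k,\qquad i_0=n\Bigl(\frac n{4\omega m}\Bigr)^{1/(k-1)}\ge4kD_*,$$

so that $4x/i=(i/i_0)^{k-1}$. If $i\le i_0$, then $\sum_jx^j/j!\le e^{i/4}$. Otherwise,

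$$\sum_{j\le D}\frac{x^j}{j!}\le(4x/i)^De^{i/4}\le e^{(k-1)Di/i_0+i/4}\le e^{i/2}.$$

By (A6), the tail contributes at most $\sum_{i>6n/\ell}2^{-i}e^{i/2}=O(e^{-n/\ell})$. □

### B.4 Streaming learners

A null table can be generated as the set of the $s$ largest coordinates of a standard Gaussian vector $\xi\in\mathbb R^N$. By symmetry, $\mathbb E[\xi_z\mid R]$ depends only on whether $z\in R$. Since it has mean zero,

$$\mathbb E[\xi_z\mid R]=\kappa\,g_z(R),\qquad \kappa=-\mathbb E[\xi_z\mid z\notin R].\tag{3}$$

Here $-\kappa$ converges to the mean of a standard Gaussian conditioned to lie below its $p$-quantile. In particular, $\kappa$ is bounded away from zero.

**Lemma B.4 (Fourier weight of an event).** Let $\mathcal E$ be an event of positive probability determined by independent null tables $(R_a)_{a\in I}$. For $F\subseteq I$ and $z=(z_a)_{a\in F}$, put $c(F,z)=\mathbb E_0[\prod_{a\in F}g_{z_a}(R_a)\mid\mathcal E]$. For $0\le\delta\le\kappa^2$,

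$$\sum_{F,z}\delta^{|F|}c(F,z)^2\le\Pr(\mathcal E)^{-2\delta/\kappa^2}.$$

*Proof.* Regard $\phi=\mathbf 1_{\mathcal E}/\Pr(\mathcal E)$ as a function of the Gaussian vectors. By (3), its Hermite coefficient at $\prod_{a\in F}\xi_{a,z_a}$ is $\kappa^{|F|}c(F,z)$. Apply (A1) with $\eta=\delta/\kappa^2$, and use $\|\phi\|_{1+\eta}^2\le\Pr(\mathcal E)^{-2\eta}$. □

**Theorem B.5 (restatement of Theorem 3.2).** If $PB\le nN/\log^{18}n$, then $|\mathbb E_1f-\mathbb E_0[fL_{\le D_*}]|\le\exp(-n/\log^7n)$ for large $n$.

*Proof.* All probabilities are under the null law. Set

$$D=D_*,\qquad J=\lceil\log^5n\rceil,\qquad\tau=\log^3n,\qquad\ell=\lceil\log^{8/k}n\rceil,\qquad\delta=\tau\ell^k/N.$$

*Step 1: split the stream into matchings.* Divide $[m]$ into $J$ consecutive intervals of length at most $\lceil m/J\rceil$. Let $I_0$ contain every constraint whose scope is repeated or meets an earlier scope in its own interval. Let $I_j$ be the rest of interval $j$. The scopes within each $I_j$, $j\ge1$, are disjoint.

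Given the earlier scopes, a new scope repeats one of them or meets one in its interval with probability $O(\log^{-4}n)$. The size of $I_0$ is at most twice the number of such events. By (A6), $|I_0|\le2n/\log^2n$ except with probability $2^{-n/\log^2n}$.

Let $\Pi$ record the memory at the end of every interval in every pass. It has $C=JPB$ bits. Let $\mathcal G$ be generated by $S$, the coins, the tables in $I_0$, and $\Pi$. The output is $\mathcal G$-measurable.

Fix $S$, the coins and the tables in $I_0$. Each recorded state is then determined by the previous one and the tables of a single $I_j$. The event of observing a given transcript is therefore $\bigcap_j\mathcal E_j$, where $\mathcal E_j$ depends only on the tables in $I_j$. Since there are at most $2^C$ transcripts,

$$\prod_j\Pr(\mathcal E_j)\ge e^{-C-n}\tag{4}$$

except with probability $e^{-n}$. Let $\Omega\in\mathcal G$ be the event that (4) and the bound on $|I_0|$ both hold. We write a bar for conditional expectation given $\mathcal G$.

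*Step 2: draw random lists.* Let the $A_v$ be independent uniform $\ell$-subsets of $[q]$, independent of everything else. Then $L=\mathbb E_AL^A$ and $L_{\le D}=\mathbb E_AL^A_{\le D}$. Let $c_j$ denote the coefficients of $\mathcal E_j$ in Lemma B.4, and define

$$V_j(A)=\sum_{F\subseteq I_j}\tau^{|F|}\sum_{z\text{ within }A}c_j(F,z)^2,$$

where the inner sum requires every value in $z$ to lie in the list of its variable. The scopes in $I_j$ are disjoint, so this has probability exactly $(\ell^k/N)^{|F|}$. Lemma B.4 gives $\mathbb E_AV_j\le\Pr(\mathcal E_j)^{-2\delta/\kappa^2}$.

Our parameters satisfy $\delta(C+n)=O(n/\log^2n)=o(D)$. On $\Omega$, Hölder's inequality therefore yields

$$\mathbb E_A\prod_jV_j^{1/J}\le\prod_j(\mathbb E_AV_j)^{1/J}\le e^{o(D)/J}.$$

Call $A$ *good* if $\Omega$ holds and $\prod_jV_j(A)\le e^{D/2}$, and *bad* otherwise. By Markov's inequality,

$$\Pr(\text{bad})\le\Pr(\Omega^c)+e^{-D/(3J)}\le\exp(-c_1n/\log^6n)\tag{5}$$

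for a constant $c_1>0$.

*Step 3: truncate on good lists.* Given $\mathcal G$, the groups $I_j$ remain independent, so $\bar g_{F,\sigma}$ factors over them. For good $A$ and every $\sigma\in A$,

$$\sum_F\tau^{|F|}\bar g_{F,\sigma}^{\,2}\le(1+\tau/\rho^2)^{|I_0|}\prod_jV_j(A)\le e^{D/2+o(D)}.$$

We also have
$$\sum_{|F|>D}\tau^{-|F|}\le e^{-D}(1+e/\tau)^m=e^{-D+o(D)}.$$
Cauchy–Schwarz gives $\sum_{|F|>D}|\bar g_{F,\sigma}|\le e^{-D/5}$. Averaging over $\sigma\in A$, we obtain

$$|\bar L^A-\bar L^A_{\le D}|\le e^{-D/5}\quad\text{for good }A.$$

*Step 4: discard bad lists by positivity.* Since $\bar L^A\ge0$,

$$\bar L\ge\mathbb E_A[\mathbf 1_{\rm good}\bar L^A]\ge\bar L_{\le D}-\mathbb E_A\bigl[\mathbf 1_{\rm bad}|\bar L^A_{\le D}|\bigr]-e^{-D/5}.$$

Both $\bar L$ and $\bar L_{\le D}$ have mean one, so their $L^1$ distance equals $2\,\mathbb E_0(\bar L_{\le D}-\bar L)_+$. Cauchy–Schwarz and conditional Jensen give

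$$\|\bar L-\bar L_{\le D}\|_1\le2\Pr(\text{bad})^{1/2}\max_A\|L^A_{\le D}\|_2+2e^{-D/5}.$$

By Lemma B.3, the maximum is $\exp(O(n/\log^7n))$. With (5), the right side is at most $\exp(-n/\log^7n)$ for large $n$. The theorem follows because $f$ is $\mathcal G$-measurable. □

### B.5 The projection is governed by the pair statistic

Let $Z$ be standard Gaussian, and let $\phi_y(x)=\min\{y,e^{\sqrt\lambda x-\lambda/2}\}$.

**Lemma B.6.** Under $\mathbb P_0$, $W\Rightarrow Z$ and $\mathbb E_0W^2\to1$. Moreover:

- (a) If $\Lambda_2\to0$ and $2\le D\le D_*$, then $\|L_{\le D}-1-T\|_2=o(\sqrt{\Lambda_2})$.
- (b) If $\Lambda_2\to\lambda\in(0,\infty)$, then $\lim_{y\to\infty}\limsup_n\|L_{\le D_*}-\phi_y(W)\|_2=0$.

*Proof. Moments.* Write $T$ as the sum of the terms $X=q^{-1}\langle M_{a,v},M_{b,v}\rangle$. Their number is $U=\sum_{a<b}|S_a\cap S_b|$, with $\mathbb EU=\binom m2k^2/n$. The intersection sizes are bounded and pairwise independent, so $U/\mathbb EU\to1$ in probability.

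By (1), $M_{a,v}$ has covariance $\frac{\omega}{N-1}(qI-\mathbf 1\mathbf 1^\top)$, and the marginals of one table at different variables are uncorrelated. Given $S$, the terms $X$ are therefore centered and orthogonal under the null, with variance

$$\varsigma^2=\frac{\omega^2(q-1)}{(N-1)^2}.$$

Under planting, $M_{a,v}(x)$ has conditional mean $\frac\omega{N-1}(q\mathbf 1\{x=\sigma_v\}-1)$, which gives $\mathbb E_1X=\varsigma^2$. Thus $\mathbb E_1T=\|T\|_2^2=\varsigma^2\mathbb EU\sim\Lambda_2$, and

$$\|L_{\le2}-1-T\|_2^2=\Lambda_2-\|T\|_2^2=o(\Lambda_2).\tag{6}$$

By (3), $\kappa^2X$ is a conditional expectation of a Gaussian bilinear form of variance $q/N^2$. Hence (A2) gives $\mathbb E_0X^4=O(\varsigma^4)$.

*Normal limits.* With probability $1-o(1)$, we have $U\sim\mathbb EU$ and every variable lies in at most $\log^2n$ scopes. Condition on such an $S$. Each term shares a table with $O(\log^2n)$ others, so (A4) gives the null limit.

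Under $\mathbb P_1$, condition also on $\sigma$. This does not change the joint law of the terms, which are invariant under relabeling values. The tables are now independent with densities at most $1/\rho$, so the fourth-moment bound persists.

Two dependent terms involve at most three tables. By (1), $\|\mathbb E_\sigma g_{F,\sigma}\|_2^2=O(1/N)$ for $1\le|F|\le3$. The likelihood ratio of these tables is therefore within $O(N^{-1/2})$ of one in $L^2$. Each covariance changes by $O(\varsigma^2N^{-1/2})$, and the total variance is still $(1+o(1))\Lambda_2$. In case (b), (A4) gives $W\Rightarrow Z+\sqrt\lambda$ under $\mathbb P_1$.

*Higher degrees.* Apply Lemma B.3 with $\ell=q$. Put $\mu=n/q$ and $G=(H-\mu)/\sqrt\mu$. Then $G\Rightarrow Z$, and each exponential moment of $|G|$ stays bounded. On $H\le6\mu$,

$$m\gamma_H=\frac{m\omega}{N-1}\bigl((H/\mu)^k-1+O(1/\mu)\bigr).$$

By (1), this is $O(\sqrt{\Lambda_2}(1+|G|))$, and $m\gamma_H/\sqrt{2\Lambda_2}\Rightarrow Z$. The range $H>6\mu$ contributes $O(e^{-\mu})$.

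In case (a),
$$\|L_{\le D}-L_{\le2}\|_2^2\le\mathbb E\bigl[\mathbf 1_{H\le6\mu}|m\gamma_H|^3e^{|m\gamma_H|}\bigr]+O(e^{-\mu})=O(\Lambda_2^{3/2}).$$
Together with (6), this proves (a).

In case (b), uniform integrability gives $\|L_{\le D_*}\|_2^2\to\mathbb Ee^{\sqrt{2\lambda}Z}=e^\lambda=\mathbb E\phi_\infty(Z)^2$. The statistic $W$ is computable in one pass with $O(nq\log n)$ bits, by maintaining the sums $\sum_aM_{a,v}$ and a running total. Theorem 3.2 therefore gives

$$\mathbb E_0[L_{\le D_*}\phi_y(W)]=\mathbb E_1\phi_y(W)+o(1)\to\mathbb E[\phi_\infty(Z)\phi_y(Z)].$$

Expanding the square, $\|L_{\le D_*}-\phi_y(W)\|_2^2\to\mathbb E(\phi_\infty(Z)-\phi_y(Z))^2$. This tends to zero as $y\to\infty$. □

### B.6 The optimal AUC

*Proof of Theorem 3.3.* By passing to subsequences, assume $\Lambda_2\to\lambda\in[0,\infty)$. In case (b), necessarily $\lambda=0$.

Let primes denote an independent null run. A learner can generate that run from its coins and compare the two scores. Apply Theorem 3.2, or Theorem 3.1 with $c=2k$, to this comparison. Since $\Lambda_2\ge n^{-2k}$, antisymmetry gives

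$$\mathrm{AUC}(\psi)-\tfrac12=\tfrac14\mathbb E_0\bigl[\operatorname{sgn}(\psi-\psi')(L_{\le D}-L'_{\le D})\bigr]+o(\sqrt{\Lambda_2}).$$

If $\lambda=0$, Lemma B.6(a) bounds this by

$$\tfrac14\sqrt{\Lambda_2}\,\bigl(\mathbb E|W-W'|+o(1)\bigr)\sim\sqrt{\Lambda_2/(4\pi)}\sim\Phi\bigl(\sqrt{\Lambda_2/2}\bigr)-\tfrac12.$$

If $\lambda>0$, Lemma B.6(b) bounds the limit superior by

$$\tfrac14\mathbb E|\phi_\infty(Z)-\phi_\infty(Z')|=\Pr(Z+\sqrt\lambda>Z')-\tfrac12=\Phi\bigl(\sqrt{\lambda/2}\bigr)-\tfrac12.$$

Suppose now that $\psi-W\to0$ in probability. Since $W-W'$ has a continuous limit law, $\operatorname{sgn}(\psi-\psi')=\operatorname{sgn}(W-W')$ with probability $1-o(1)$. Both bounds then become asymptotic equalities. □

### B.7 Message-passing networks

*Proof of Corollary 4.1.* One pass simulates one layer. The learner stores all node states and one accumulator per node, and each table contributes the messages along its forbidden pairs. Edges within a variable and edges from repeated scopes are freely available, so deduplication costs nothing. The total cost is $O(nq\cdot hwb)$, and Theorem 3.3(a) applies.

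For the second claim, number the nodes $1,\dots,nq$ and fix a prime in $(nq,2nq]$. With high probability under both laws, all degrees are at most $d=\lceil q\log^2n\rceil$. Node $j$ sends $(1,j,\dots,j^d)$ modulo the prime. By Newton's identities, the aggregated power sums determine each neighborhood. The readout reconstructs the graph and tests for an independent set of size $n$, which is equivalent to satisfiability. □

*Proof of Proposition 4.2.* Let $d_v$ be the number of constraints containing $v$. If $v$ lies in no repeated scope, then

$$\deg(v,x)=q-1+(1-\rho)q\,d_v-\rho q\sum_{a:\,v\in S_a}M_{a,v}(x).$$

For an integer $j$, let $\hat d$ be the integer nearest to $(j-q+1)/((1-\rho)q)$, and put
$$\hat e=\frac{j-q+1-(1-\rho)q\hat d}{\rho q},\qquad \nu=\mathbb E_0M_{a,v}(x)^2=\frac{\omega}{q+1}.$$
Define $\chi_n(j)$ by clipping $\hat e^2-\nu\hat d$ to $[-q^{-1}\log^6n,\ q^{-1}\log^6n]$ and dividing by $2q\sqrt{\Lambda_2}$. The resulting score $\psi$ needs one layer of capacity $O(\log n)$. It remains to show that $\psi-W\to0$ under the null.

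With high probability, $d_v\le\log^2n$ for all $v$. By Hoeffding's inequality for sampling without replacement, also $|M_{a,v}(x)|\le q^{-1/2}\log n$ for all $a,v,x$. Outside repeated scopes we then have $\hat d=d_v$, and no clipping occurs. If $n'$ variables lie in repeated scopes, expanding the squares gives

$$\sqrt{\Lambda_2}\,\psi=T+\frac1{2q}\sum_a\sum_{v\in S_a}\bigl(\|M_{a,v}\|^2-q\nu\bigr)+O\Bigl(\frac{n'\log^6n}q\Bigr).$$

Here $\sqrt{\Lambda_2}\asymp q^{-3/2}\sqrt n\log n$. Since $\mathbb En'=O(\log^2n)$ and $q\le n^{1-\varepsilon}$, the last term is negligible.

A transposition of table entries changes at most two coordinates of $M_{a,v}$, each by $O(1/q)$. It therefore changes $\|M_{a,v}\|^2$ by $O(q^{-3/2})$ in $L^2$, and (A5) gives $\operatorname{Var}\|M_{a,v}\|^2=O(1/q)$. The middle term is a sum of centered variables that are independent across $a$. Its standard deviation is $O(q^{-3/2}\sqrt m)=o(\sqrt{\Lambda_2})$. □

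*Proof of Corollary 4.3.* Hoeffding's inequality and a union bound show that, except with probability $e^{-n}$, every set of $\lceil\beta n\rceil$ variables spans at least $(\beta^2-o(1))m$ constraints. An independent set uses at most one node per variable. Given such scopes, the expected number of independent sets of this size under the null is at most

$$2^nq^{\lceil\beta n\rceil}\rho^{(\beta^2-o(1))m}=\exp\bigl(\alpha\beta\,(1-\beta r/r_{\rm cr}+o(1))\,n\log n\bigr)\le e^{-n}.$$

Let $f$ indicate that the learner's output is an independent set of the required size. One additional pass computes $f$, and $\mathbb E_0f\le2e^{-n}$. Lemma B.3 with $\ell=q$ gives $\|L_{\le D}\|_2=e^{o(n)}$ for $D\le D_*$. By Cauchy–Schwarz, $\mathbb E_0[fL_{\le D}]\le e^{-n/3}$. The two claims now follow from Theorems 3.2 and 3.1. □

## C EXTENDED RELATED WORK

**Hardness of Model RB.** Previous evidence consists of lower bounds for resolution-based methods (Xu & Li, 2006), solver experiments (Xu et al., 2007), and the low-degree analysis of Anonymous (2027), from which we take the pair statistic and the Gaussian curve. Lemma B.1 combines a relaxed harmonious coloring (Hopcroft & Krishnamoorthy, 1983) with the edge cloning of Brennan et al. (2019). Its intermediate Bernoulli model becomes easy by counting entries once $m\gg q^k$, so larger densities need a different reduction.

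**Optimal error rates.** Moitra & Wein (2025) derived a computational ROC curve for the spiked Wigner model from a strengthened low-degree conjecture. Nagda & Raghavendra (2025) obtained the optimal advantage for planted clique by applying noise to the high-degree part of a test. Nagda & Wein (2026) extended that method to ROC curves in Gaussian models. Appendix B.2 uses their scheme, and its last step follows the embedding argument of Hirahara & Shimizu (2024). Those results amplify hardness assumed for the same model. Here folding supplies the hardness from a different problem, and Theorem 3.3(a) assumes none.

**Memory and communication.** Cutting a stream into matchings and applying hypercontractivity goes back to Gavinsky et al. (2007) and Kapralov & Krachun (2019). Fei et al. (2026) prove multi-pass bounds for CSPs with fixed alphabets. For a clique or biclique of size $K$ among $|\mathcal V|$ nodes, Rashtchian et al. (2021) and Garg et al. (2026) prove bounds of order $|\mathcal V|^2/K^4$ up to logarithms, and Chen & Grossman (2019) treat $K\le|\mathcal V|^{1/4-\varepsilon}$. Such bounds give nothing at the present scale, where the witness has $n>|\mathcal V|^{1/2}$ nodes and the learner can store many of its entries. The random lists and the one-sided truncation in Appendix B.4 are what handle this regime.

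**Limits of GNNs.** Loukas (2020) bounded the product of depth and width through distributed computing. Peltonen & Wattenhofer (2026) constructed satisfiable and unsatisfiable formulas that the Weisfeiler–Leman hierarchy cannot separate. Both lower bounds use designed instances, whereas Corollary 4.1 concerns a standard random ensemble and gives the optimal performance below the threshold.
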